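\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Analysis of Round-Robin\\ with Initial Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When indivisible resources are divided among agents who start from
different positions, a fair allocation may have to favor those who start
behind. Boehmer and Kreisel formalize this requirement as
\emph{minimum-EF1-init}. Their main theorem states that, for nonnegative
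additive utilities, a variant of round-robin finds a complete
minimum-EF1-init allocation in polynomial time. We give a short,
self-contained proof of this theorem, for the same algorithm and with no
further assumptions. The proof follows a single quantity, the smallest
total utility of any agent, and obtains the fairness conditions by
telescoping one inequality.
\end{abstract}

\section{Introduction}

Dividing indivisible resources fairly is a basic task in computational
social choice, and envy-freeness up to one resource (EF1) is one of its
standard goals \citep{survey}. For additive utilities, EF1 is achieved by
round-robin, in which the agents take turns choosing their favorite
remaining resource. The reason is simple: between two picks of an agent
$j$, any other agent $i$ gets a turn, and could use it to take the second
of these two resources.

EF1 takes no account of what the agents had beforehand, which matters
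whenever the purpose of the allocation is to reduce existing inequality.
\citet{BK} therefore give each agent an \emph{initial utility}. They show
that a complete allocation satisfying the direct analog of EF1 need not
exist, and they propose a relaxation called \emph{minimum-EF1-init}. For
additive utilities, they achieve it by a version of round-robin in which
initially better-off agents join late. Their analysis of this algorithm
takes about six pages. We show that the classical argument is enough,
once it is applied to the right agents.

\subsection{Our Contributions}

We reprove the main theorem of \citet[Theorem~4.7]{BK} in full: for
nonnegative additive utilities, arbitrary initial utilities, and arbitrary
tie-breaking, their algorithm returns a complete minimum-EF1-init
allocation in polynomial time (Theorem~\ref{thm:main}). The proof uses no
outside results.

The difficult case is that of an agent $i$ who looks at an initially
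worse-off agent $j$. Here, one has to bound the resources that $j$ collects
before $i$ joins by the gap between their initial utilities. The original
proof does this in its \emph{Activation Gap Lemma}, by induction on the
number of initial utility levels between $i$ and $j$. The induction step
has three cases, according to the initial utility of the agent whose pick
lets $i$ join, and one of them splits again according to the picking order.
A further case analysis covers the possibility that $i$ never joins.

We instead follow the \emph{floor}, the smallest total utility of any
agent. Each time $j$ picks, we apply the classical argument to whoever is
poorest at that moment. This charges each resource of $j$ after the first
to a rise of the floor. The floor is at $j$'s initial utility when $j$
starts picking, and it stays below $i$'s initial utility until $i$ joins,
so the charges add up to less than the gap. The induction over levels and
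its cases disappear, and agents who never join need no separate treatment.

\subsection{Related Work}

The closest work is that of \citet{BK}, whose proof is the only earlier one
that we know of. The model, the fairness notion, the algorithm, and the
theorem are theirs. So is the plan of setting aside what $j$ picks before
$i$ joins and comparing the rest as in ordinary round-robin. Our
contribution is the use of the floor to bound the part that is set aside.

Comparing a resource with the preceding pick of another agent is the
standard proof that round-robin is EF1 \citep{CKMPSW,survey}. Following the
currently poorest agent is familiar from work on equitability, notably the
greedy algorithm of \citet{GMT}; see also \citet{FSVX}. In that algorithm,
the poorest agent is the one who picks next. Here, the agents pick in
rotation, and the poorest agent serves as a witness in the analysis.

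\section{Preliminaries}

There is a set $A$ of $n$ agents and a set $R$ of $m$ indivisible
resources. Agent $i$ has a utility $u_i(r)\ge 0$ for each $r\in R$.
Utilities are \emph{additive}: $u_i(X)=\sum_{r\in X}u_i(r)$ for
$X\subseteq R$. An \emph{allocation} gives pairwise disjoint bundles
$X_i\subseteq R$ to the agents, and it is \emph{complete} if these bundles
cover $R$.

\paragraph{Initial Utilities}
Agent $i$ also has an \emph{initial utility} $b_i\ge 0$, and we call
$b_i+u_i(X_i)$ the \emph{total} of $i$. A \emph{level} consists of all
agents with a given initial utility, and levels are ordered by this value.
For an agent $i$ outside the lowest level, let
\[
  w_i(r)=\min_{k\in A\colon b_k<b_i}u_k(r)
  \qquad\text{and}\qquad
  w_i(X)=\sum_{r\in X}w_i(r).
\]

\begin{definition}[\citealp{BK}]\label{def:min}
An allocation is \emph{minimum-EF1-init} (min-EF1-init) if the following
conditions hold for all $i,j\in A$ with $X_j\neq\emptyset$.
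\begin{itemize}
\item[(C1)] If $b_i\le b_j$, some $r\in X_j$ satisfies
  $b_i+u_i(X_i)\ge b_j+u_i(X_j\setminus\{r\})$.
\item[(C2)] If $b_i>b_j$, some $r\in X_j$ and $X^*\subseteq X_j$ satisfy
  \[
    w_i(X^*)<b_i-b_j
    \qquad\text{and}\qquad
    u_i(X_i)\ge u_i\bigl(X_j\setminus(X^*\cup\{r\})\bigr).
  \]
\end{itemize}
\end{definition}

\section{Round-Robin with Initial Utilities}

\subsection{The Algorithm and Its Guarantee}

\paragraph{Idea}
Only \emph{active} agents take part in the rotation. The lowest level is
active from the start. The next level joins once the total of every active
agent is at least its initial utility, and its members then take the next
turns. Algorithm~\ref{alg:rr} restates Algorithm~2 of
\citet{BK}.\footnote{The original activates the lowest inactive level that
passes the test in Line~\ref{line:test}. This is the same rule, because if
any inactive level passes, the lowest one does. The original also skips the
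test after the last pick, which does not affect the output.}

\begin{algorithm}[ht]
\caption{Round-Robin with Initial Utilities \citep{BK}}\label{alg:rr}
\begin{algorithmic}[1]
\State Start with empty bundles. Activate the lowest level and order it
  arbitrarily.
\While{some resource is unallocated}
  \State If all active agents have picked in the current round, begin a
    new round.
  \State Let $j$ be the earliest agent in the order who has not picked in
    this round.
  \State Add to $X_j$ an unallocated resource $r$ that maximizes $u_j(r)$.
  \If{some level is inactive}
    \State Let $L$ be the lowest inactive level and $\beta$ its initial
      utility.
    \If{$b_k+u_k(X_k)\ge\beta$ for all active agents $k$}\label{line:test}
      \State Activate $L$ and insert its agents into the order directly
        after $j$.
    \EndIf
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

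The agents who have picked in the current round always form an initial
segment of the order. Thus, as in the original formulation, newcomers are
placed after the agents who have picked in this round and before those who
have not.

\begin{theorem}[\citealp{BK}]\label{thm:main}
For nonnegative additive utilities and arbitrary initial utilities,
Algorithm~\ref{alg:rr} runs in polynomial time and returns a complete
min-EF1-init allocation, however ties are broken.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We first describe the active agents in terms of the floor
(Section~\ref{sec:floor}). We then prove the one inequality that we need
(Section~\ref{sec:gain}) and sum it (Section~\ref{sec:together}).

\subsubsection{Notation and an Initial Observation}\label{sec:floor}

At any moment of the run, the \emph{floor} $\lambda$ is the smallest
current total among \emph{all} agents, active or not. Totals never
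decrease, so neither does the floor.

\begin{observation}\label{obs:active}
Just before each pick, an agent $k$ is active if and only if
$b_k\le\lambda$.
\end{observation}

\begin{proof}
This is true before the first pick, and active agents keep satisfying
$b_k\le\lambda$ as the floor rises. Consider the test in
Line~\ref{line:test}. Inactive agents hold nothing, so the smallest of
their totals is $\beta$. Hence, if the test fails, then $\lambda<\beta$ and
nobody is activated. If it succeeds, then $\lambda=\beta$ and exactly the
agents with initial utility $\beta$ are activated. In both cases, the
statement holds before the next pick.
\end{proof}

Fix an agent $j$ with a nonempty final bundle $X_j=\{r_1,\dots,r_q\}$,
listed in the order of picking. Let $U_k^p$ be the total of agent $k$ just
before $j$ picks $r_p$, and let $\lambda_p=\min_{k\in A}U_k^p$ be the floor
at that moment. Just before picking $r_1$, agent $j$ is active and has
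total $b_j$, so Observation~\ref{obs:active} gives
\begin{equation}\label{eq:start}
  b_j=\lambda_1\le\lambda_2\le\dots\le\lambda_q.
\end{equation}

\subsubsection{The Gain Lemma}\label{sec:gain}

The following is the classical round-robin inequality. Because newcomers
take the next turns, it also holds for agents who join between two picks
of $j$.

\begin{lemma}[Gain Lemma]\label{lem:gain}
If $2\le p\le q$ and $b_k\le\lambda_p$, then
$u_k(r_p)\le U_k^p-U_k^{p-1}$.
\end{lemma}

\begin{proof}
Line up the active agents in a queue: first those who have yet to pick in
the current round, then those who have picked, each group in picking order.
A pick moves the front agent to the back, an activation adds agents at the
front, and beginning a new round leaves the queue unchanged. Agent $j$ is
at the back after picking $r_{p-1}$, and another agent can get behind $j$
only by picking. When $j$ is about to pick $r_p$, all other active agents
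are behind $j$, so all of them have picked in between.

By Observation~\ref{obs:active}, agent $k$ is active at that moment. So $k$
receives a resource between the times at which $U_k^{p-1}$ and $U_k^p$ are
measured (for $k=j$, this is $r_{p-1}$). As $r_p$ was still available when
$k$ chose it, this resource is worth at least $u_k(r_p)$ to $k$.
\end{proof}

\subsubsection{Putting the Pieces Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each iteration allocates one resource, so the algorithm stops after $m$
iterations with a complete allocation. Once the agents are sorted into
levels, an iteration takes $O(n+m)$ operations on sums of input values, so
the running time is polynomial. For fairness, let $j$ be as above and let
$i\in A$. We verify Definition~\ref{def:min} with $r=r_1$.

\medskip\noindent\textbf{Case 1 ($b_i\le b_j$).}
By \eqref{eq:start}, Lemma~\ref{lem:gain} applies to $k=i$ for every
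$p\ge2$. Summing over $p$ and using $U_i^1\ge\lambda_1=b_j$ gives (C1):
\[
  u_i(X_j\setminus\{r_1\})\le U_i^q-U_i^1\le b_i+u_i(X_i)-b_j.
\]

\medskip\noindent\textbf{Case 2 ($b_i>b_j$).}
Let $h\le q$ be the largest index with $\lambda_h<b_i$, which exists by
\eqref{eq:start}. Set $X^*=\{r_2,\dots,r_h\}$, which is empty if $h=1$.

For $2\le p\le h$, choose an agent $k$ with $U_k^p=\lambda_p$. Then
$b_k\le\lambda_p<b_i$. Thus, $k$ takes part in the minimum defining $w_i$,
and Lemma~\ref{lem:gain} applies to $k$:
\[
  w_i(r_p)\le u_k(r_p)\le U_k^p-U_k^{p-1}\le\lambda_p-\lambda_{p-1}.
\]
Summing over these $p$ gives $w_i(X^*)\le\lambda_h-\lambda_1<b_i-b_j$.

For $h<p\le q$, we have $b_i\le\lambda_p$, so Lemma~\ref{lem:gain} applies
to $k=i$. Summing over these $p$ and using $U_i^h\ge b_i$ gives
\[
  u_i\bigl(X_j\setminus(X^*\cup\{r_1\})\bigr)\le U_i^q-U_i^h\le u_i(X_i).
\]
These are the two inequalities in (C2).
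\end{proof}

\section{Discussion}

Both conditions of min-EF1-init follow from the classical round-robin
inequality, applied to agent $i$ while $i$ is active and to the poorest
agent before that. The proof also shows that the resource removed from
$X_j$ can always be $j$'s first pick, whichever agent $i$ makes the
comparison.

\paragraph{Limitations}
The poorest agent in Case~2 may change with $p$, so the proof needs the
minimum in $w_i$ to be taken separately for each resource. \citet{BK} ask
whether a complete allocation still always exists if $w_i(X^*)$ in (C2) is
replaced by $\min_{k\colon b_k<b_i}u_k(X^*)$. No analysis of
Algorithm~\ref{alg:rr} can give this stronger guarantee.

\begin{example}
Take three agents with $(b_1,b_2,b_3)=(0,3,4)$. Two \emph{large} resources
are each worth $2$, $4$, and $1$ to agents $1$, $2$, and $3$, respectively.
Four \emph{small} resources are each worth $1$, $0$, and $1$. Agent $1$
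takes both large resources, after which agents $2$ and $1$ alternate on the
small ones. Agent $2$ stays at total $3$, so agent $3$ receives nothing.
For $i=3$ and $j=1$, the set $X^*$ must therefore contain at least three of
agent $1$'s four resources. Every such set is worth at least $4=b_3-b_1$ to
both agent $1$ and agent $2$, which violates the stronger condition.
\end{example}

\paragraph{Directions for Future Work}
We do not settle whether a different algorithm can always meet the stronger
condition. It would also be interesting to know whether the floor argument
carries over to weighted picking sequences or to chores.

\end{document}
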